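\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ptime}{\mathsf P}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Sset}{\mathbb S}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CLS}{L_{\mathrm{CLS}}}
\newcommand{\dbn}[2]{[\![#1,#2]\!]}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{On the Complexity of LABS with Complete Lag Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variants of the low autocorrelation binary sequences problem are known to be NP-complete when the input chooses which pair products enter each aperiodic autocorrelation $C_k$, for example by placing a short window on each lag. We show that it is enough for the input to choose the lags. Given a length $N$ in unary, a lag set $A$ and a threshold $B$, it is NP-complete to decide whether some binary sequence satisfies $\sum_{k\in A}C_k^2\le B$. Hardness holds for odd $N$ and for the threshold that expresses the Barker condition $|C_k|\le1$ on $A$. For odd $N$, this condition can always be met if all even lags in $A$ exceed $N/3$, whereas allowing one even lag below $N/3$ makes it NP-complete. We also prove that zero-energy feasibility is NP-complete when the only change to the selected correlations is that those with an odd number of terms lose their last term. Zero-energy feasibility with complete correlations at even length remains open.

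\medskip\noindent\textbf{Keywords}\quad Low autocorrelation binary sequences $\cdot$ NP-completeness $\cdot$ Barker sequences $\cdot$ Weighted sidelobe level
\end{abstract}

\section{Introduction}\label{sec:introduction}

In the Low Autocorrelation Binary Sequences (LABS) problem one minimizes $\sum_{k=1}^{N-1}C_k(s)^2$ over $s\in\{-1,+1\}^N$, where $C_k(s)$ is the aperiodic autocorrelation at lag $k$. The problem arises in sequence design and as the ground-state problem of the Bernasconi model \cite{Bernasconi,PackebuschMertens}. Its objective is determined by the length alone, which leaves a reduction almost nothing to choose. Indeed, Cruz-Santos \cite{CruzSantos} showed that the unary decision version is not NP-hard under Karp reductions unless $\Ptime=\NP$.

The same paper introduces a hierarchy of variants in which the input selects the pair products that contribute to the energy. Its strongest hardness theorem concerns single-window supports: zero-energy feasibility is NP-complete when every active lag keeps an interval of at most four consecutive products. The reduction relies on moving these short windows to chosen positions. The last member of the hierarchy, complete-lag selection, has no such freedom. The input only switches whole correlations on or off, so a constraint cannot be aimed at a chosen group of spins. The complexity of this variant is not determined in \cite{CruzSantos}. This leads to the question studied here: does NP-completeness survive when the input chooses the active lags and has no other control over the supports?

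\subsection{Related work}\label{sec:related}

The closest work is \cite{CruzSantos}, whose models and notation we use. Besides the single-window theorem \cite[Theorem~5.4]{CruzSantos}, it contains two results on complete-lag selection with threshold zero. For odd $N$, zero energy is attainable exactly when all active lags are odd \cite[Theorem~6.2]{CruzSantos}. For even $N$, the question reduces to a selected-lag complementary-pair problem, SLCP, which is left open. Positive thresholds are not classified there. The complete-lag energy is also the weighted integrated sidelobe level of Song, Babu, and Palomar \cite{SongBabuPalomar}, restricted to binary sequences and weights in $\{0,1\}$. Sidelobe minimization is commonly described as NP-hard, see for example \cite{Alaee}, but we are not aware of an earlier reduction for this objective.

Other hardness results involve cyclic correlations. Codenotti, Gerace, and Vigna \cite{CGV} prove that Clique is NP-complete on circulant graphs by labeling vertices with a Bose--Chowla set \cite{BoseChowla}. Jeevanesan and Jung \cite{JeevanesanJung} build on this to show that fitting a binary phase mask to a given Fourier intensity is NP-hard. Wan \cite{Wan} reads a quadratic cost from cyclic correlations at separated displacements in a hardness proof for cyclic lattices. Our reductions use the same labeling idea. In the last two works, however, the input supplies a target spectrum or a lattice. Here the correlations are aperiodic, every target value is zero, and all binary sequences are admissible.

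Our structural tools come from the theory of Barker sequences. Skew-symmetric sequences have zero correlation at all odd lags \cite{Golay}. Turyn and Storer \cite{TurynStorer} derived skew-symmetry and an index-doubling rule in their proof that odd Barker sequences have length at most $13$, and Schmidt and Willms \cite{SchmidtWillms} simplified that proof by examining run boundaries. Lemmas~\ref{lem:skew} and~\ref{lem:run} adapt their arguments to a partial set of lags. Lemma~\ref{lem:parseval} is a Parseval estimate in the manner of Erd\H{o}s and Fuchs \cite{ErdosFuchs}.

\subsection{Contributions and organization}

Our main result, Theorem~\ref{thm:main}, is that the threshold problem for complete-lag selection is NP-complete. Thus hardness extends to the most restrictive input-dependent geometry of \cite{CruzSantos}. It holds for odd $N$ and for the lower bound on the energy that parity imposes, where the question is whether $|C_k(s)|\le1$ can hold at all active lags. For odd $N$, the answer is always yes if every active even lag exceeds $N/3$ (Proposition~\ref{prop:long}). Our hard instances have exactly one active even lag below $N/3$.

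We also treat threshold zero. Theorem~\ref{thm:trimmed} shows that single-window zero-energy feasibility is NP-complete for odd $N$ even when the window at each active lag is fixed in advance as the longest initial interval of even length. Each window then omits at most one product. For odd $N$ this is best possible unless $\Ptime=\NP$, because the problem with no omitted products is in $\Ptime$. We do not settle SLCP or standard LABS. Table~\ref{tab:results} compares the results.

\begin{table}[t]
\caption{Earlier and new results, with the length $N$ given in unary.}
\label{tab:results}
\centering\small
\begin{tabular}{@{}L{0.38\textwidth}L{0.17\textwidth}L{0.36\textwidth}@{}}
\hline
Supports & Threshold & Result\\
\hline
Freely placed windows of length at most $4$ & Zero & NP-complete \cite{CruzSantos}\\
Complete lags, odd $N$ & Zero & In $\Ptime$ \cite{CruzSantos}\\
Fixed windows omitting at most one product, odd $N$ & Zero & NP-complete (Theorem~\ref{thm:trimmed})\\
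Complete lags, odd $N$, all active even lags above $N/3$ & Parity bound & Always feasible (Proposition~\ref{prop:long})\\
Complete lags, odd $N$, one active even lag below $N/3$ & Parity bound & NP-complete (Theorem~\ref{thm:main})\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} defines the problems and derives a formula for the even-lag correlations. Section~\ref{sec:trimmed} proves the zero-energy theorem. Section~\ref{sec:long} shows that the long even lags confine a sequence to a one-dimensional family of constraints near position $N/3$, and Section~\ref{sec:hard} encodes Clique in these constraints. Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:local} proves the localization lemma used in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:prelim}

Write $\Sset:=\{-1,+1\}$ and $\dbn ij:=\{r\in\Z:i\le r\le j\}$. For $s\in\Sset^N$ and $k\in\dbn1{N-1}$, put
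\[
C_k(s):=\sum_{i=1}^{N-k}s_is_{i+k}.
\]
For integer-indexed sequences $f,f'$ that vanish at all sufficiently negative indices, let $(f*f')_j:=\sum_i f_if'_{j-i}$. We identify such a sequence $f$ with the formal Laurent series $f(w)=\sum_if_iw^i$.

\subsection{Problems and encodings}

A \emph{complete-lag instance} consists of $N$ in unary, an explicit list $A\subseteq\dbn1{N-1}$ of \emph{active lags}, and an integer $B\ge0$ in binary. The language $\CLS$ contains the instances for which some $s\in\Sset^N$ satisfies
\[
E_A(s):=\sum_{k\in A}C_k(s)^2\le B.
\]
Since $C_k(s)\equiv N-k\pmod2$, the energy is at least the \emph{parity bound}
\[
B_0(N,A):=|\{k\in A:N-k\text{ is odd}\}|,
\]
and
\begin{equation}\label{eq:barker}
E_A(s)\le B_0(N,A)\quad\text{iff}\quad |C_k(s)|\le1\text{ for all }k\in A.
\end{equation}

In \emph{single-window Masked-LABS}, the input also gives an interval $I_k\subseteq\dbn1{N-k}$ for each active lag, and $C_k(s)$ is replaced by $\sum_{i\in I_k}s_is_{i+k}$. \emph{Zero-energy feasibility} is the case $B=0$. All these problems are in $\NP$, with $s$ as the certificate.

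Both of our reductions are Karp reductions from Clique, which is NP-complete \cite{Karp}. Its input is a simple graph $G$ on $\dbn1\nu$ and an integer $q\in\dbn1\nu$, and it asks for $q$ pairwise adjacent vertices. We label vertex $v$ by
\[
b_v:=v+(3\nu^2+1)v^2+(3\nu^2+1)^2v^3,\qquad\text{and put}\quad b:=b_\nu=O(\nu^7).
\]

\begin{lemma}[Distinct sums]\label{lem:sidon}
A sum of three labels determines the multiset of the three vertices. The same holds for sums of two labels.
\end{lemma}
\begin{proof}
Two divisions with remainder by $3\nu^2+1$ recover the first three power sums of the three vertices. By Newton's identities, these determine the multiset. For two labels, first add $b_1$.
\end{proof}

\subsection{Skew-symmetric sequences}

From now on $N=2n+1\ge3$ is odd, and we write $a_i:=s_{i+1}$ for $i\in\dbn0{2n}$. The sequence is \emph{skew-symmetric} if $a_{2n-i}=(-1)^{n+i}a_i$ for all $i$. An index $i\in\dbn1{2n}$ is a \emph{change point} if $a_i\ne a_{i-1}$. Skew-symmetry says that $a_ia_{2n-i}$ alternates in sign with $i$. Equivalently, exactly one of $i$ and $N-i$ is a change point for each $i\in\dbn1{2n}$.

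Define bits $x_0,\dots,x_n$ and $y_1,\dots,y_n$ by
\[
a_{2i}=1-2x_i,\qquad a_{2i-1}=1-2y_i,
\]
and extend both sequences by zeros. For $m\in\dbn0{n-1}$, put
\begin{equation}\label{eq:gamma}
\Lambda_m:=\sum_{i\le m}(y_i-x_i),\qquad
\gamma_m:=\Lambda_m+(x*x)_m-(y*y)_{m+1}.
\end{equation}

\begin{lemma}[Skew-symmetry]\label{lem:skew}
All odd-lag correlations of $s$ vanish if and only if $s$ is skew-symmetric. In that case, for $m\in\dbn0{n-1}$,
\begin{equation}\label{eq:even}
(-1)^nC_{2n-2m}(s)=\sum_{i=0}^{2m}(-1)^ia_ia_{2m-i}=1+4\gamma_m.
\end{equation}
In particular, $|C_{2n-2m}(s)|\le1$ holds exactly when $\gamma_m=0$.
\end{lemma}
\begin{proof}
For $\ell\in\dbn0N$, let $\Pi(\ell):=\prod_{i=0}^{\ell-1}a_ia_{2n-i}$. Then $\Pi(\ell)\Pi(N-\ell)=\prod_ia_i^2=1$. For $0<\ell<N$, the number $\Pi(\ell)$ is the product of the $\ell$ terms of $C_{N-\ell}(s)$. If the odd-lag correlations vanish, then $\Pi(\ell)=(-1)^{\ell/2}$ for even $\ell$, and hence $\Pi(\ell)=(-1)^{(N-\ell)/2}$ for odd $\ell$. This gives $a_ia_{2n-i}=\Pi(i)\Pi(i+1)=(-1)^{n+i}$.

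Conversely, skew-symmetry gives $C_{2n-j}(s)=(-1)^{n+j}\sum_{i=0}^j(-1)^ia_ia_{j-i}$. For odd $j$, the terms with indices $i$ and $j-i$ cancel. For $j=2m$, the even indices contribute $m+1-4\sum_{i\le m}x_i+4(x*x)_m$ to the sum, and the odd indices contribute $-m+4\sum_{i\le m}y_i-4(y*y)_{m+1}$.
\end{proof}

When $n=2h$ is even, skew-symmetry reads
\begin{equation}\label{eq:mirror}
x_{n-i}=x_i\quad(0\le i\le n),\qquad y_{n+1-i}=1-y_i\quad(1\le i\le n),
\end{equation}
so $x_0,\dots,x_h$ and $y_1,\dots,y_h$ may be chosen freely. The maps $s_i\mapsto-s_i$ and $s_i\mapsto(-1)^is_i$ change each complete or windowed correlation by at most a sign. We may therefore assume that $s$ is \emph{normalized}, meaning that $a_0=a_1=1$, or equivalently $x_0=y_1=0$.

\section{Nearly complete windows}\label{sec:trimmed}

A correlation with an odd number of terms is never zero. We remove this obstruction by deleting its last term.

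\begin{definition}[Trimmed-lag selection]
A trimmed-lag instance is a single-window instance in which $I_k=\dbn1{2\fl{(N-k)/2}}$ for every active lag $k$.
\end{definition}

\begin{lemma}[Trimmed row]\label{lem:trimmed}
Let $n$ be even, let $s$ be normalized and skew-symmetric, and let $m\in\dbn1{n-1}$. The trimmed correlation at lag $2n-2m$ vanishes if and only if $x_m=0$ and $\gamma_m=0$.
\end{lemma}
\begin{proof}
The deleted term is $a_{2m}a_{2n}=1-2x_m$. By Eq.~(\ref{eq:even}), the trimmed correlation equals $4\gamma_m+2x_m$, and $x_m\in\{0,1\}$.
\end{proof}

\begin{theorem}[Trimmed-lag NP-completeness]\label{thm:trimmed}
Zero-energy feasibility for trimmed-lag selection is NP-complete, even when $N$ is odd and all odd lags are active.
\end{theorem}
\begin{proof}
It remains to prove NP-hardness. Let $(G,q)$ be a Clique instance.

\emph{Construction.} Put $Q:=4q+3$. For each vertex $v$, put
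\[
z_v:=(6b-b_v)Q,\qquad \bar z_v:=(8b+b_v)Q,
\]
and let $Z\subseteq\dbn{5bQ}{9bQ}$ be the set of these $2\nu$ positions. Sums $z_u+z_v$ are below $12bQ$, sums $z_u+\bar z_v$ lie between $13bQ$ and $15bQ$, and sums $\bar z_u+\bar z_v$ exceed $16bQ$. By Lemma~\ref{lem:sidon}, the number $z_u+z_v$ therefore has only one representation as a sum of two elements of $Z$, up to order. The representations of $14bQ$ are exactly the sums $z_v+\bar z_v$.

Set $m^*:=14bQ-1$, $h:=m^*-2q$, $n:=2h$ and $N:=2n+1$. The \emph{test intervals} are $\dbn{h-2q}h$ and, for each pair of distinct nonadjacent vertices $u,v$, the interval $\dbn{z_u+z_v-2}{z_u+z_v+2}$. They lie in $\dbn{9bQ+1}h$, and none of their endpoints is congruent to $0$ or $\pm1$ modulo $Q$. Let $I$ be the union of $\dbn1{10bQ-2}\setminus Z$, the test intervals, and $\{m^*\}$. Activate all odd lags and the lags $2n-2m$ with $m\in I$. By Lemmas~\ref{lem:skew} and~\ref{lem:trimmed}, a normalized sequence has zero energy if and only if it satisfies Eq.~(\ref{eq:mirror}) and
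\begin{equation}\label{eq:trim-cond}
x_m=\gamma_m=0\qquad(m\in I).
\end{equation}

\emph{Completeness.} Let $X$ be a clique of size $q$. For $i\le h$, set $x_i=y_i=1$ if $i\in\{z_v,\bar z_v:v\in X\}$ and $x_i=y_i=0$ otherwise. Extend by Eq.~(\ref{eq:mirror}). Then $x_m=0$ on $I$, $\Lambda_m=0$ for $m\le h$, and $\Lambda_{m^*}=2q$.

Both sequences vanish below $5bQ$. For $m\le m^*$, the convolutions in Eq.~(\ref{eq:gamma}) thus involve only indices up to $9bQ$, and they vanish unless $m$ or $m+1$ is a sum of two chosen positions. Such sums are multiples of $Q$ and are at least $10bQ$. The interval $\dbn{h-2q}h$ has residues $2,\dots,2q+2$ modulo $Q$, and no sum $z_u+z_v$ of a nonadjacent pair occurs. Hence the only exception in $I$ is $m^*$, where $(x*x)_{m^*}=0$ and $(y*y)_{m^*+1}=2q$. This proves Eq.~(\ref{eq:trim-cond}).

\emph{Soundness.} Take a normalized sequence of zero energy. Then $x_m=0$ for $m<5bQ$. If $2\le m<5bQ$ and $y_1=\dots=y_{m-1}=0$, then $y_m=\gamma_m=0$. So $y$ also vanishes below $5bQ$, and $\gamma_m=\Lambda_m$ for $m\le10bQ-2$. In this range, Eq.~(\ref{eq:trim-cond}) and the identity $y_m=x_m+\Lambda_m-\Lambda_{m-1}$ show that $x$ is supported on $Z$ and $y$ on $Z\cup(Z+1)$.

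For $m\le m^*$, the convolutions again involve only indices up to $9bQ$. Hence $\gamma_m=\Lambda_m$ unless $m\equiv0,\pm1\pmod Q$. Moreover, for each positive multiple $\sigma\le14bQ$ of $Q$,
\begin{equation}\label{eq:trim-sum}
\gamma_{\sigma-1}=\Lambda_{\sigma-1}-\sum_{\substack{(z,z')\in Z^2\\z+z'=\sigma}}y_zy_{z'}.
\end{equation}
On a test interval $x$ vanishes, so $\Lambda$ is nondecreasing. At both endpoints $\Lambda=\gamma=0$. Therefore $\Lambda$ vanishes on the whole interval, and so does $y$, except possibly at the left endpoint. Eq.~(\ref{eq:trim-sum}) now gives $y_{z_u}y_{z_v}=0$ for distinct nonadjacent $u,v$. Thus $X:=\{v:y_{z_v}=1\}$ is a clique.

Applying Eq.~(\ref{eq:mirror}) to the test interval $\dbn{h-2q}h$ gives $x_i=0$ and $y_i=1$ for $h<i\le m^*$, so $\Lambda_{m^*}=2q$. Eq.~(\ref{eq:trim-sum}) with $\sigma=14bQ$ yields $\sum_vy_{z_v}y_{\bar z_v}=q$. Hence $|X|\ge q$.

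\emph{Polynomial size.} We have $N=O(bq)=O(\nu^8)$, and the windows contain $O(N^2)$ terms in total. They can be listed in polynomial time.
\end{proof}

\section{Long even lags}\label{sec:long}

The preceding proof depends on the condition $x_m=0$, which fixes individual spins. A complete correlation supplies only the condition $\gamma_m=0$. In this section we show that imposing it at the long even lags still determines most of a skew-symmetric sequence.

\subsection{Feasibility and rigidity}

\begin{proposition}[Feasibility above $N/3$]\label{prop:long}
If $N$ is odd and every even lag in $A$ exceeds $N/3$, then $\min_sE_A(s)=B_0(N,A)$.
\end{proposition}
\begin{proof}
Let $k_0$ be the least even integer above $N/3$. Set $a_0=1$, and take as change points the odd $i>k_0$ and the even $i\ge N-k_0$ in $\dbn1{2n}$. Exactly one of $i$ and $N-i$ is a change point, so the sequence is skew-symmetric. Suppose $2n-2m\ge k_0$. Then $2m<N-k_0$, so $x_i=y_i$ for $i\le m$ and $\Lambda_m=0$. Also $m<k_0$, while $x_i=y_i=0$ for $i\le k_0/2$. Thus both convolutions in Eq.~(\ref{eq:gamma}) vanish and $\gamma_m=0$. Lemma~\ref{lem:skew} and Eq.~(\ref{eq:barker}) complete the proof.
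\end{proof}

This sequence is constant on roughly its first third, has period four on its second third, and alternates on its last third. The next lemma shows that a long initial run is unavoidable. Its proof follows the run-boundary argument of \cite{SchmidtWillms}.

\begin{lemma}[Initial run]\label{lem:run}
Let $s$ be normalized and skew-symmetric, let $m_0\in\dbn4{n-1}$, and suppose that $\gamma_m=0$ for all $m\in\dbn0{m_0}$. Then:
\begin{enumerate}
\item for $m\in\dbn1{m_0}$, the index $2m$ is a change point if and only if $m$ is; and
\item the first change point is at least $4m_0-N-5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $e_i:=(a_i-a_{i-1})/2\in\{0,\pm1\}$ and $F(w):=\sum_ia_iw^i$. By Eq.~(\ref{eq:even}), $(1-w^2)F(w)F(-w)\equiv1$ modulo $w^{2m_0+1}$. Also $(1-w)F(w)\equiv1+2\sum_{i=1}^{2n}e_iw^i$ modulo $w^N$. Comparing coefficients of $w^{2m}$ gives
\begin{equation}\label{eq:change}
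e_{2m}+(-1)^me_m^2+2\sum_{i=1}^{m-1}(-1)^ie_ie_{2m-i}=0\qquad(1\le m\le m_0).
\end{equation}
Reduction modulo two proves the first statement.

Let $p$ be the first change point. We may assume $p\le2m_0$, since otherwise the bound is immediate. Then $p$ is odd by the first statement, and $p\ge3$ by normalization. We claim that every change point up to $2m_0-p$ is a multiple of $p$. A least counterexample $p'$ is odd, again by the first statement. Put $m:=(p+p')/2\le m_0$. Since $m<p'$ and $p\nmid m$, we have $e_m=e_{2m}=0$. If $p<i<m$, then $i$ and $2m-i$ are both below $p'$ and are not both multiples of $p$, so $e_ie_{2m-i}=0$. Eq.~(\ref{eq:change}) reduces to $e_pe_{p'}=0$, a contradiction.

If there is a change point up to $m_0$, then $m_0\le2m_0-p$. Hence all such change points are multiples of $p$, and all even change points up to $2m_0$ are multiples of $2p\ge6$. Among $2m_0-6$, $2m_0-4$, $2m_0-2$ and $2m_0$, there are thus two numbers differing by $2$ that are not change points. Their images under $i\mapsto N-i$ are change points, and at least one of them is not a multiple of $p$. The claim gives $2m_0-p<N-2m_0+6$.
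\end{proof}

\subsection{Profiles}

The remaining freedom lies in the passage from the constant third to the period-four third. We describe it by an infinite sequence.

\begin{definition}[Profile]
A \emph{profile} is a sequence $\eta\colon\Z\to\{0,1\}$ for which there is an $\omega\ge0$ such that $\eta_i=0$ for $i<-\omega$ and $\eta_i+\eta_{i+1}=1$ for $i\ge\omega$. We then say that $\eta$ has \emph{width} at most $\omega$. Put
\[
r_j:=(\eta*\eta)_j,\qquad g_j:=\sum_{i\ge-j}(1-\eta_i-\eta_{i+1}).
\]
Let $S$ be a finite set of negative integers, and call $j$ \emph{enforced} if $j\le0$ and $j\notin S$. The profile is \emph{$S$-admissible} if
\begin{equation}\label{eq:profile}
r_j-r_{j-1}=g_j
\end{equation}
for every enforced $j$. For $J\ge1$, it is an \emph{$(S,J)$-solution} if in addition Eq.~(\ref{eq:profile}) holds for $j=J$.
\end{definition}

\begin{lemma}[Profile embedding]\label{lem:embed}
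Let $W\ge12$ be an integer, $S\subseteq\dbn{-W}{-1}$ and $J\in\dbn1W$. Let $t\ge20W$ be odd and put $N:=6t-1$. Let $A$ consist of all odd lags, the lags $2(t-j)$ with $j\in\dbn{1-2t}0\setminus S$, and the lag $2(t-J)$.
\begin{enumerate}
\item If there is an $(S,J)$-solution of width at most $6W$, then $E_A(s)=B_0(N,A)$ for some $s\in\Sset^N$.
\item If $E_A(s)=B_0(N,A)$ for some $s\in\Sset^N$, then there is an $(S,J)$-solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $n=3t-1$ is even; put $h:=n/2$. The lag $2(t-j)$ equals $2n-2m$ for $m=2t-1+j$. Say that a skew-symmetric sequence \emph{matches} a profile $\eta$ of width at most $6W$ if $x_i=y_i=\eta_{i-t}$ for all $i\le h$. We first show that a matching pair satisfies
\begin{equation}\label{eq:match}
\gamma_{2t-1+j}=g_j+r_{j-1}-r_j\qquad(1-2t\le j\le J).
\end{equation}
Let $m:=2t-1+j$. In a nonzero term of $(x*x)_m$ or $(y*y)_{m+1}$, both indices are at least $t-6W$, hence at most $t+7W\le h$. The same bounds, shifted by $t$, hold for $r_{j-1}$ and $r_j$. So $(x*x)_m=r_{j-1}$ and $(y*y)_{m+1}=r_j$. If $m\le h$, then $-j\ge(t-1)/2\ge6W$ and $\Lambda_m=0=g_j$. If $m>h$, then Eq.~(\ref{eq:mirror}) gives
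\[
\Lambda_m=\sum_{i=h+1}^m(1-y_{n+1-i}-x_{n-i})=\sum_{i=-j}^{h-t-1}(1-\eta_{i+1}-\eta_i)=g_j.
\]
This proves Eq.~(\ref{eq:match}). Every profile of width at most $6W$ has a matching sequence, so the first statement follows from Lemma~\ref{lem:skew} and Eq.~(\ref{eq:barker}).

For the second statement, normalize $s$. It is skew-symmetric, and it suffices to find a profile that it matches. Apply Lemma~\ref{lem:run} with $m_0=2t-W-2$. The first change point is at least $2t-4W-12\ge2t-5W$. Hence $x_i=y_i=0$ for $i<t-3W$. Moreover, $2i$ is not a change point for $1\le i<2t-5W$, so $x_i=y_i$ for all $i<2t-5W$, and in particular for $i\le h$. For $t+6W\le i<h$ we have $n-i<2t-5W$, and therefore
\[
1-y_i-y_{i+1}=1-x_i-y_{i+1}=y_{n-i}-x_{n-i}=0.
\]
Define $\eta_i:=y_{t+i}$ for $i\le h-t$ and continue by alternating. This is a profile of width at most $6W$, and $s$ matches it.
\end{proof}

Admissible profiles obey two local laws. Write $d_i:=\eta_i-\eta_{i-1}$.

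\begin{lemma}[Reflection and slope]\label{lem:laws}
Let $\eta$ be $S$-admissible. Every enforced $j$ satisfies
\begin{equation}\label{eq:reflect}
\eta_{-j}\equiv j+\eta_{\fl{j/2}}\pmod2.
\end{equation}
For every interval of enforced integers there is an even integer $c$, called its \emph{offset}, such that every $j$ in the interval satisfies
\begin{equation}\label{eq:slope}
r_j-r_{j-1}=c-\eta_{\fl{j/2}}.
\end{equation}
Consequently, if $j-1$ and $j$ are both enforced, then
\begin{equation}\label{eq:second}
|(d*d)_j|\le1.
\end{equation}
\end{lemma}
\begin{proof}
Off-diagonal terms of $\eta*\eta$ occur in pairs, so $r_j-r_{j-1}\equiv\eta_{\fl{j/2}}\pmod2$. Let $\xi$ be the common value of $\eta_i$ for large even $i$. Telescoping modulo two gives $g_j\equiv j+\eta_{-j}+\xi$. The index $j=0$ is enforced, which forces $\xi=0$. Eq.~(\ref{eq:reflect}) follows, and $c_j:=g_j+\eta_{\fl{j/2}}$ is even for enforced $j$.

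Suppose that $j-1$ and $j$ are enforced. We have
\[
c_j-c_{j-1}=1-\eta_{-j}-\eta_{1-j}+\eta_{\fl{j/2}}-\eta_{\fl{(j-1)/2}}.
\]
By Eq.~(\ref{eq:reflect}), the pair $(\eta_{-j},\eta_{1-j})$ equals $(\eta_i,1-\eta_{i-1})$ if $j=2i$, and $(1-\eta_i,\eta_i)$ if $j=2i+1$. In both cases $c_j=c_{j-1}$, which proves Eq.~(\ref{eq:slope}). Finally, $(d*d)_j=r_j-2r_{j-1}+r_{j-2}=\eta_{\fl{(j-1)/2}}-\eta_{\fl{j/2}}$.
\end{proof}

The minus sign in Eq.~(\ref{eq:slope}) is what the reduction uses. On an interval of offset zero, the nonnegative sequence $r$ cannot increase. Once it is zero, no two ones of $\eta$ can have their sum in the rest of that interval.

\section{Complete-lag hardness}\label{sec:hard}

\subsection{Localization}

We place the set $S$ close to multiples of a large integer $Q$, and show that the ones at nonpositive positions must lie close to multiples of $Q$ as well. Throughout this subsection, $H\ge2000$ is an even integer and
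\[
Q:=2H^{28},\qquad \rho:=9H^3,\qquad \mu_\ell:=\ell Q+Q/2\quad(\ell\in\Z).
\]
Let $\|i\|$ be the distance from $i$ to $Q\Z$. We assume that $T\subseteq\dbn{-H}{-2}$ is a set of even integers and that
\begin{equation}\label{eq:near}
S\subseteq\{\ell Q+e:\ell\in T,\ |e|<H\}.
\end{equation}

\begin{lemma}[Localization]\label{lem:local}
Under Eq.~(\ref{eq:near}), every $S$-admissible profile has the following properties.
\begin{enumerate}
\item If $i\le0$ and $\eta_i=1$, then $\|i\|\le\rho$.
\item If $i>0$ and $\|i\|\ge Q/4$, then $\eta_i+\eta_{i-1}=1$.
\end{enumerate}
\end{lemma}
We prove this lemma in Appendix~\ref{app:local}.

For $\ell\le-1$, call $\dbn{\ell Q-\rho}{\ell Q+\rho}$ \emph{level} $\ell$, and call it \emph{occupied} if $\eta$ has a one there. Put $K_\ell:=\sum_{i<\mu_\ell}\eta_i$. By Lemma~\ref{lem:local}, level $\ell$ contains $K_\ell-K_{\ell-1}$ ones.

\begin{lemma}[Occupied levels]\label{lem:levels}
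Assume Eq.~(\ref{eq:near}). Let $\eta$ be $S$-admissible and let $\ell\le-1$.
\begin{enumerate}
\item We have $r_{\mu_\ell}=K_\ell$, this number is even, and every interval of enforced integers containing $\mu_\ell$ has offset zero.
\item If level $\ell$ is occupied, then $\ell\in T$ and $2\ell\in T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\mu:=\mu_\ell$ and let $|j-\mu|\le1$. Consider two ones whose positions sum to $j$. One position is negative, and so lies within $\rho$ of $Q\Z$. The other is then at distance at least $Q/4$ from $Q\Z$, and so is positive. Therefore $r_j=2\sum_{i<\mu}\eta_i\eta_{j-i}$, which is even. The second part of Lemma~\ref{lem:local} gives
\[
r_{\mu-1}+r_\mu=r_\mu+r_{\mu+1}=2K_\ell.
\]
Since $\|\mu/2\|=Q/4$, we have $\eta_{\mu/2}=0$. Eq.~(\ref{eq:slope}) then gives $r_\mu-r_{\mu-1}=r_{\mu+1}-r_\mu=c$. Hence $c=0$ and $r_\mu=K_\ell$.

Now let $\ell'\le-1$ lie outside $T$. The interval $\dbn{\mu_{\ell'-1}}{\mu_{\ell'}}$ is enforced and has offset zero, so
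\[
K_{\ell'}-K_{\ell'-1}=-\sum_{\mu_{\ell'-1}<j\le\mu_{\ell'}}\eta_{\fl{j/2}}.
\]
The left side is nonnegative, so both sides vanish. Thus level $\ell'$ is unoccupied, and so is level $\ell'/2$ when $\ell'$ is even. Taking $\ell'=\ell$ and $\ell'=2\ell$ proves the second statement.
\end{proof}

\subsection{Complete-lag NP-completeness}

Let $A_N^*:=\{k\in\dbn1{N-1}:k\text{ is odd or }k>N/3\}$. For odd $N$, Proposition~\ref{prop:long} shows that the parity bound is attained for every subset of $A_N^*$.

\begin{theorem}[Complete-lag NP-completeness]\label{thm:main}
The language $\CLS$ is NP-complete. For every fixed $\varepsilon>0$, it remains NP-complete on the instances in which $N$ is odd, $B=B_0(N,A)$, and $A$ is obtained from $A_N^*$ by deleting at most $N^\varepsilon$ even lags and adding a single even lag below $N/3$.
\end{theorem}
\begin{proof}
Membership in $\NP$ was noted in Section~\ref{sec:prelim}. Let $(G,q)$ be a Clique instance.

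\emph{Construction.} Put $J:=4q$ and $H:=16b+J+2000$, and define $Q,\rho,\mu_\ell$ as above. For each vertex $v$, put
\[
\lambda_v:=-2(3b+b_v),\qquad z_v:=\lambda_vQ.
\]
Let $S$ consist of the following integers:
\begin{itemize}
\item $2z_v$, $2z_v+1$, $z_v+1$, $z_v-J$ and $z_v-J-1$, for each vertex $v$;
\item $z_u+z_v+e$ and $J-|z_u-z_v|+e$, for each edge $\{u,v\}$ and each $e\in\dbn03$.
\end{itemize}
Eq.~(\ref{eq:near}) holds for the set $T$ formed by three groups of levels:
\begin{itemize}
\item the \emph{sum levels} $\lambda_u+\lambda_v\in\dbn{-16b}{-12b}$, where $u=v$ or $\{u,v\}$ is an edge;
\item the \emph{vertex levels} $\lambda_v\in\dbn{-8b}{-6b}$;
\item the \emph{difference levels} $-|\lambda_u-\lambda_v|\in\dbn{-2b}{-2}$, where $\{u,v\}$ is an edge.
\end{itemize}
Put $W:=HQ$ and $t:=20W^{\lceil1/\varepsilon\rceil}+1$. Take $N$ and $A$ from Lemma~\ref{lem:embed}, and set $B:=B_0(N,A)$. By that lemma, it suffices to construct an $(S,J)$-solution of width at most $6W$ from a clique of size $q$, and to recover such a clique from any $(S,J)$-solution. Note that $r_j-r_{j-1}$ is the coefficient of $w^j$ in $(1-w)\eta(w)^2$.

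\emph{Completeness.} Let $X$ be a clique of size $q$ and put $\zeta(w):=\sum_{v\in X}w^{z_v}$. Define
\[
\alpha(w):=(1+w)\zeta(w),\quad
\beta(w):=(1-w^{-1})\alpha(w^{-2}),\quad
\tau(w):=(1-w)w^J\zeta(w^{-1}),
\]
and
\[
\eta(w):=\frac w{1-w^2}+\alpha(w)+\beta(w)+\tau(w).
\]
The first summand has ones at the positive odd positions, and $\alpha$ adds ones at the negative positions $z_v$ and $z_v+1$. The series $\beta$ and $\tau$ have disjoint supports, consisting of positive positions. Their nonzero coefficients are $+1$ at even positions and $-1$ at odd positions. Hence $\eta$ is a profile, of width at most $W$.

Adding a finitely supported sequence $\delta$ to a profile changes $g_j$ by $-\delta_{-j}-2\sum_{i>-j}\delta_i$. For $j\le J$, the summand $\alpha$ has no effect on $g_j$, and the other three summands give
\begin{equation}\label{eq:g-value}
g_j=\max(j,0)-\alpha_{\fl{j/2}}+\bigl|\{v\in X:j\in\{z_v-J-1,z_v-J\}\}\bigr|.
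\end{equation}
In $\eta(w)^2$, every product involving $\beta$ or $\tau$, other than $\alpha\tau$, has only exponents above $J$. For $\alpha\beta$, this follows from $z_u-2z_v\ge4bQ$. Thus, up to degree $J$, the series $(1-w)\eta(w)^2$ agrees with
\begin{multline}\label{eq:r-value}
\frac{(1-w)w^2}{(1-w^2)^2}+(1+w-w^2-w^3)\zeta(w)^2+2w\zeta(w)\\
+2(1-w-w^2+w^3)w^J\zeta(w)\zeta(w^{-1}).
\end{multline}
Let $j$ be enforced. Since $X$ is a clique, the definition of $S$ shows that Eq.~(\ref{eq:g-value}) and the coefficient of $w^j$ in Eq.~(\ref{eq:r-value}) both vanish unless $j\in\{2z_v+2,2z_v+3\}$ for some $v\in X$. In that case both equal $-1$. At $j=J$ we have $g_J=4q$, while the first and last summands of Eq.~(\ref{eq:r-value}) contribute $2q$ each. Hence $\eta$ is an $(S,J)$-solution.

\emph{Soundness.} Let $\eta$ be an $(S,J)$-solution, and let $X$ be the set of vertices $v$ for which level $\lambda_v$ is occupied. We proceed in five steps.

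\emph{a) Only vertex levels are occupied.} By Lemma~\ref{lem:levels}, an occupied level and its double both lie in $T$. The double of a sum level is below $\min T$. The double of a difference level can lie in $T$ only as another difference level. This would give $2(b_u-b_v)=b_{u'}-b_{v'}$ with $u\ne v$. By Lemma~\ref{lem:sidon}, the multisets $\{u,u,v'\}$ and $\{v,v,u'\}$ would then coincide, which is impossible. In particular, Lemma~\ref{lem:levels} gives
\begin{equation}\label{eq:r-zero}
r_{\mu_\ell}=K_\ell=0\qquad(\ell<-8b).
\end{equation}

\emph{b) The set $X$ is a clique.} Suppose that $u,v\in X$ are distinct and nonadjacent. Then $\ell:=\lambda_u+\lambda_v\notin T$ by Lemma~\ref{lem:sidon}. The interval $\dbn{\mu_{\ell-1}}{\mu_\ell}$ is enforced and has offset zero, so $r$ vanishes on it by Eqs.~(\ref{eq:slope}) and~(\ref{eq:r-zero}). But a one at level $\lambda_u$ and a one at level $\lambda_v$ have their sum in this interval, a contradiction.

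\emph{c) For $v\in X$, the ones at level $\lambda_v$ are at $z_v$ and $z_v+1$.} Put $z:=z_v$ and $\ell:=2\lambda_v$. By Lemmas~\ref{lem:sidon} and~\ref{lem:levels}, the intervals $\dbn{\mu_{\ell-1}}{2z-1}$ and $\dbn{2z+2}{\mu_\ell}$ are enforced and have offset zero. As in b), $r$ vanishes on the first, so level $\lambda_v$ has no one below $z$. Every one of $\eta$ has position at least $-8bQ-\rho$. Two ones with sum $2z+1$ therefore both lie at vertex levels, and by Lemma~\ref{lem:sidon} both lie at level $\lambda_v$. Hence $r_{2z+1}=2\eta_z\eta_{z+1}$. Summing Eq.~(\ref{eq:slope}) over the second interval and using Eq.~(\ref{eq:r-zero}), we obtain
\[
\eta_z\eta_{z+1}=\sum_{i=z+1}^{z+\rho}\eta_i.
\]
So the set of ones at this level is $\{z\}$ or $\{z,z+1\}$. Its size $K_{\lambda_v}-K_{\lambda_v-1}$ is even, which excludes the first case.

\emph{d) There are no ones in $\dbn{\mu_{-1}}0$.} By a), c) and Lemma~\ref{lem:local}, we can write $\eta(w)=(1+w)\sum_{v\in X}w^{z_v}+\theta(w)$, where $\theta$ is the restriction of $\eta$ to positions $i\ge-\rho$. For $j\ge-2\rho$, this gives
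\begin{equation}\label{eq:junction}
r_j-r_{j-1}=(\theta*\theta)_j-(\theta*\theta)_{j-1}+2\sum_{v\in X}(\eta_{j-z_v}-\eta_{j-z_v-2}).
\end{equation}
Suppose that the first one of $\theta$ is at $p\le0$, and take $j=2p$. The interval $\dbn{\mu_{-1}}0$ is enforced and has offset zero, so the left side equals $-1$. The first two terms on the right give $1$. If $i$ is $j-z_v$ or $j-z_v-2$, then $-i$ is an even integer in $\dbn{z_v}{z_v+2\rho+2}$, and so is enforced. Eq.~(\ref{eq:reflect}) gives $\eta_i=\eta_{-i/2}$. The position $-i/2$ is within $\rho+1$ of $(\lambda_v/2)Q$, and $\lambda_v/2\in\dbn{-4b}{-3b}$ is not a vertex level. Hence $\eta_i=0$, and Eq.~(\ref{eq:junction}) reads $-1=1$, a contradiction.

\emph{e) We have $|X|\ge q$.} By d) and Eq.~(\ref{eq:slope}), $g_0=r_0-r_{-1}=0$. Using d) again,
\[
g_J=g_0+\sum_{i=-J}^{-1}(1-\eta_i-\eta_{i+1})=4q.
\]
By d) and Eq.~(\ref{eq:reflect}), $\theta(w)$ agrees with $w/(1-w^2)$ up to degree $J$. Hence $(\theta*\theta)_J=2q$ and $(\theta*\theta)_{J-1}=0$. Eqs.~(\ref{eq:profile}) and~(\ref{eq:junction}) at $j=J$ now give $4q\le2q+2|X|$. Together with b), this shows that $G$ has a clique of size $q$.

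\emph{Polynomial size and geometry.} For fixed $\varepsilon$, the numbers $H,Q,W,t,N$ are bounded by polynomials in $\nu$, so the instance can be written in polynomial time. The even lags above $N/3$ are exactly those that are at least $2t$. Thus $A$ arises from $A_N^*$ by deleting $|S|\le W\le N^\varepsilon$ even lags and adding the lag $2(t-J)<N/3$.
\end{proof}

\begin{corollary}[Sidelobe objectives]
Let $N$ be given in unary and let $s$ range over $\Sset^N$.
\begin{enumerate}
\item Minimizing $\sum_kw_kC_k(s)^2$ for given weights $w_k\in\{0,1\}$ is NP-hard.
\item Unless $\Ptime=\NP$, no polynomial-time algorithm approximates $\min_s\max_{k\in A}|C_k(s)|$, for a given lag set $A$, within a factor smaller than $2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first objective is $E_A$ for $A=\{k:w_k=1\}$. By Eq.~(\ref{eq:barker}), the second optimum equals $1$ on the YES-instances constructed in Theorem~\ref{thm:main} and is at least $2$ on the NO-instances.
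\end{proof}

\section{Conclusions}\label{sec:conclusions}

The hardness of LABS with input-dependent supports does not require short windows or control over their positions. Selecting complete lags already gives an NP-complete threshold problem. At odd length, the parity bound is always attained when the active even lags exceed $N/3$, and deciding whether it is attained becomes NP-complete once a single shorter even lag is allowed. Zero-energy feasibility at odd length passes from $\Ptime$ to NP-complete when each active even lag loses its last product.

These are worst-case results, and we have not tried to reduce the large degree of the polynomial in Theorem~\ref{thm:main}. They do not determine the complexity of standard LABS, where all lags are active. Zero-energy feasibility for complete lags at even length, that is, SLCP, also remains open. Both of our reductions use the odd lags to force skew-symmetry, and at even length a complete odd-lag correlation cannot vanish.

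\appendix
\section{Localization of admissible profiles}\label{app:local}

We first show that a sequence with small self-convolution is sparse.

\begin{lemma}[Small self-convolution]\label{lem:parseval}
Let $U\ge15$ be an integer and let $M\ge1$. Suppose that $\varphi_0,\varphi_1,\ldots\in\{0,\pm1\}$ and $|(\varphi*\varphi)_j|\le M$ for $0\le j<U^2$. Then at most $5M\sqrt U$ of $\varphi_0,\dots,\varphi_{U-1}$ are nonzero.
\end{lemma}
\begin{proof}
Let $Y$ be the number of these nonzero terms. Consider $F(w):=\sum_{0\le i<U^2}\varphi_iw^i$ on the circle $|w|^2=1-1/U$. By Parseval's identity, the mean of $|F|^2$ is at least $Y(1-1/U)^{U-1}\ge Y/3$. The coefficients of $F^2$ are bounded in magnitude by $M$ in degrees below $U^2$, and by $U^2$ in all degrees. Hence the mean of $|F|^4$ is at most
\[
M^2U+U^5(1-1/U)^{U^2}\le M^2U+U^5e^{-U}\le2M^2U.
\]
The Cauchy--Schwarz inequality gives $Y\le3M\sqrt{2U}\le5M\sqrt U$.
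\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The main task, carried out in steps a) to c), is to show that
\begin{equation}\label{eq:jumps}
i\le0\text{ and }d_i\ne0\quad\text{imply}\quad\|i\|\le\rho.
\end{equation}
Let $p$ be the position of the first one of $\eta$. If $p>0$, then Eq.~(\ref{eq:jumps}) is trivial. In these three steps we therefore assume $p\le0$.

\emph{a) The first one.} If $2p-1$ and $2p$ were both enforced, Eq.~(\ref{eq:slope}) would give $0=c$ and $1=c-1$. So one of them lies in $S$, and there is an integer $\kappa\in\dbn1{H/2}$ with
\[
|p+\kappa Q|\le H/2.
\]
Shift the origin to $p$ by setting
\[
u_i:=\eta_{p+i},\qquad f_i:=d_{p+i},\qquad R_j:=(u*u)_j=r_{2p+j}.
\]
Then $u$ and $f$ vanish at negative indices, and $u_0=f_0=1$. Every element of $S-2p$ is at distance less than $2H$ from $Q\Z$, and $-2p\ge(2\kappa-1)Q$. Hence $2p+j$ is enforced whenever $j\le(2\kappa-1)Q$ and $\|j\|\ge2H$. Lemma~\ref{lem:laws} gives an even integer $c$ with
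\begin{equation}\label{eq:shift-slope}
R_j-R_{j-1}=c-u_{\fl{j/2}}\qquad(2H\le j\le Q-2H),
\end{equation}
and it gives
\begin{equation}\label{eq:shift-second}
|(f*f)_j|\le1\qquad\bigl(j\le(2\kappa-1)Q,\ \|j\|>2H\bigr).
\end{equation}

Put $D:=17H^2$. Define the \emph{blocks}
\[
P_0:=\dbn0D,\qquad P_\ell:=\dbn{\ell(Q-D)}{\ell(Q+D)}\quad(\ell\ge1).
\]
For $0\le\ell<\kappa$, let the \emph{gap} $O_\ell$ be the set of integers strictly between $P_\ell$ and $P_{\ell+1}$. Each gap has more than $Q/2$ elements. We show by induction that $f$ vanishes on every gap.

\emph{b) The first gap.} Suppose first that $c\le0$. Then $R$ is nonincreasing on $\dbn{2H}{Q-2H}$, and summing Eq.~(\ref{eq:shift-slope}) gives
\[
\sum_{i=H}^{Q/2-H}u_i\le R_{2H}\le2H+1.
\]
So $u$ has at most $4H$ ones up to $Q/2-H$, and $R_j\ne0$ for at most $16H^2$ indices $j\le Q/2-H$. Hence $R$ vanishes somewhere in $\dbn{2H}D$, and by monotonicity on all of $\dbn D{Q-2H}$. Since $R_j\ge u_0u_j=u_j$, the sequence $u$ also vanishes there.

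Suppose next that $c\ge2$. Put $\bar u_i:=1-u_i$ for $i\ge0$ and $\bar u_i:=0$ for $i<0$, and let $V_j:=\sum_{i\le j}\bar u_i$. For $j\ge0$,
\[
\Delta_j:=j+1-R_j=2V_j-(\bar u*\bar u)_j\ge V_j.
\]
By Eq.~(\ref{eq:shift-slope}), $\Delta$ is nonincreasing on $\dbn{2H}{Q-2H}$. Thus $V_{Q-2H}\le\Delta_{2H}\le2H+1$, and $(\bar u*\bar u)_j\ne0$ for at most $16H^2$ indices $j\le Q-2H$. Choose $j_0\in\dbn{2H}{D-1}$ and $j_1\in\dbn{Q-D}{Q-2H}$ at which $\bar u*\bar u$ vanishes. Then $2V_{j_1}=\Delta_{j_1}\le\Delta_{j_0}=2V_{j_0}$, so $u_j=1$ for $j_0<j\le j_1$.

In both cases $u$ is constant on $\dbn D{Q-D}$, and so $f$ vanishes on $O_0$.

\emph{c) The later gaps.} Let $1\le\ell<\kappa$, and assume that $f$ vanishes on $O_0,\dots,O_{\ell-1}$. Let $j\in O_\ell$ and consider a nonzero term $f_if_{j-i}$. If both indices exceeded $D$, both would be at least $Q-D$, and hence below $\ell(Q-D)$. They would lie in blocks $P_{\ell'}$ and $P_{\ell''}$ with $\ell',\ell''\ge1$. Then $j$ would lie in $P_{\ell'+\ell''}$, which does not meet $O_\ell$. Since $j>2D$, exactly one of the two indices is at most $D$.

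Let $D'$ be the largest index in $P_0$ with $f_{D'}\ne0$. We have shown that $(f*f)_j=2\sum_{i=0}^{D'}f_if_{j-i}$. This number is even, so Eq.~(\ref{eq:shift-second}) yields
\[
\sum_{i=0}^{D'}f_if_{j-i}=0\qquad(j\in O_\ell).
\]
The extreme coefficients $f_0$ and $f_{D'}$ are nonzero, so this recurrence can be run in both directions. If $f$ vanishes on $D$ consecutive elements of $O_\ell$, it therefore vanishes on all of $O_\ell$.

To find such elements, put $o:=\min O_\ell=\ell(Q+D)+1$ and $\varphi_i:=f_{o+i}$ for $i\ge0$. The number of nonzero $f_i$ with $i<o$ is at most $(\ell+1)(2\ell D+1)\le H^2D/2$. For $0\le j<Q/2$, Eq.~(\ref{eq:shift-second}) applies to the index $2o+j$, and
\[
(f*f)_{2o+j}=(\varphi*\varphi)_j+2\sum_{i<o}f_if_{2o+j-i}.
\]
Hence $|(\varphi*\varphi)_j|\le1+H^2D\le18H^4$. Apply Lemma~\ref{lem:parseval} with $U=H^{14}$, so that $U^2=Q/2$. At most $90H^{11}$ of the first $U$ elements of $O_\ell$ carry a nonzero value of $f$. These $U$ elements contain $\fl{U/D}\ge H^{12}/18$ disjoint intervals of $D$ elements, and $H^{12}/18>90H^{11}$ because $H\ge2000$. So $f$ vanishes on one of these intervals. This completes the induction.

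Now let $i\le0$ with $d_i\ne0$. Either $i-p$ lies in one of $P_0,\dots,P_{\kappa-1}$, or $p+\kappa(Q-D)\le i\le0$. In both cases $\|i\|\le\kappa D+H/2\le\rho$. This proves Eq.~(\ref{eq:jumps}).

\emph{d) Positive positions.} Let $i>0$ and $\|i\|\ge Q/4$. Then $-i$ and $1-i$ are enforced, and Eq.~(\ref{eq:reflect}) gives
\[
\eta_i+\eta_{i-1}\equiv1+\eta_{\fl{-i/2}}+\eta_{\fl{(1-i)/2}}\pmod2.
\]
For even $i$, the last two terms coincide. For odd $i$, they differ by $d_{(1-i)/2}$, which vanishes by Eq.~(\ref{eq:jumps}) because $\|(1-i)/2\|\ge\|1-i\|/2>\rho$. This proves the second statement of the lemma.

\emph{e) Nonpositive positions.} Let $\mu:=\mu_\ell$ with $\ell\le-1$. In a nonzero term of $(d*d)_\mu$, one index is negative and so lies within $\rho$ of $Q\Z$. The other is at distance at least $Q/4$ from $Q\Z$, and so is positive by Eq.~(\ref{eq:jumps}). Therefore
\[
(d*d)_\mu=2\sum_{i<\mu}d_id_{\mu-i}.
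\]
The sum on the right is zero by Eq.~(\ref{eq:second}). By d), we have $d_{\mu-i}=\pm1$ whenever $i<\mu$ and $d_i\ne0$. The sum is thus congruent to $\sum_{i<\mu}d_i=\eta_{\mu-1}$ modulo two, so $\eta_{\mu-1}=0$. By Eq.~(\ref{eq:jumps}), $\eta$ is constant on $\dbn{\ell Q+\rho}{(\ell+1)Q-\rho-1}$, and hence zero there. This proves the first statement.
\end{proof}

\end{document}
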